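# Minimax Estimation and Variable Selection for the Partially Linear Functional Additive Model with Nonsmooth Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially linear functional additive model with fully observed curves, a fixed number of scalar predictors, and a fixed number of bounded components, which may be discontinuous. Let $r$ and $s$ be the entropy and $L^2$-continuity exponents of the components, and let $a\ge1$ describe the decay of the eigenvalues. Under eigengap, moment, density and identifiability conditions, an estimator that corrects the principal component scores by means of the responses recovers each component at the rate $n^{-r/(2r+1)}+n^{-as/(2as+1-s)}$. This rate is minimax, already for Gaussian curves, when the class contains a Hölder ball of order $r$ and a function of exact continuity order $s$. In particular, $n^{-r/(2r+1)}$ is attained for every Hölder smoothness $r>0$, and with finitely many jumps it is attainable if and only if $r\le a$. For Gaussian curves with distinct positive eigenvalues, no function of a fixed number of sample scores estimates a step component faster than $n^{-1/4}$. A smooth-threshold step gives consistent variable selection.

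## 1. Introduction

A curve $X(t)$ is often used to predict a scalar response $Y$; see Ramsay and Silverman [1]. A standard approach represents the curve by its functional principal component (FPC) scores $\xi_1,\xi_2,\dots$, whose variances are the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance operator. The functional linear model is linear in these scores [2]. Müller and Yao [3] allowed a nonlinear effect for each score, and Zhu, Yao, and Zhang [4] studied the selection of these effects.

Hu, Feng, and Xue [5] included scalar predictors $Z\in\mathbb R^p$ and considered the partially linear functional additive model (PLFAM)

$$Y=\beta_0+Z^T\beta+\sum_{k=1}^q f_k(\zeta_k)+\varepsilon,\qquad \zeta_k=\Phi\big(\xi_k/\sqrt{\lambda_k}\big),\tag{1}$$

where $\Phi$ is the standard normal distribution function. They combined splines in the sample scores with the smooth-threshold estimating equation of Ueki [6]. Their main theorem states that

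$$\|\hat f_k(\hat\zeta_k)-f_k(\zeta_k)\|=O_p\big(n^{-r/(2r+1)}\big)\tag{2}$$

when the components have $r\ge2$ continuous derivatives. We call this the oracle rate, since it is optimal when the scores are known [7].

Wong, Li, and Zhu [8] treated multivariate curves and a diverging number of scores. Han, Müller, and Park [9] and Jeon and Van Bever [10] developed smooth backfitting with estimated scores. These works assume differentiable components and substitute the sample scores for the true ones. For a fixed score, an error of order $n^{-1/2}$ then changes the component by the same order. The argument fails for a threshold effect, where the change is of order $n^{-1/4}$.

In this article we determine when the oracle rate survives without differentiability, and what replaces it when it does not. We keep $p$ and $q$ fixed and work under conditions (C1)–(C4) of Section 2. Table 1 shows three cases of the general result. The parameter $a>1$ corresponds to $\lambda_j=O(j^{-a})$, and $a=1$ requires only summable eigenvalues.

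**Table 1.** Rates for one component. The last column refers to Gaussian curves with distinct positive eigenvalues.

| Components | Minimax rate | Lower bound with a fixed number of sample scores |
|---|---|---|
| Hölder of order $r>0$ | $n^{-r/(2r+1)}$ | $n^{-r/2}$ for $r<1$ |
| Bounded variation | $n^{-1/3}$ | $n^{-1/4}$ |
| Hölder of order $r$ with finitely many jumps | $n^{-r/(2r+1)}+n^{-a/(2a+1)}$ | $n^{-1/4}$ |

Thus substitution of sample scores can lose a power of $n$, and the responses can be used to recover part or all of this loss. To our knowledge these rates have not been obtained before for model (1).

Several ingredients come from earlier work. Fitting directions to the responses is standard in functional index models [11]. Baraud and Birgé [12] estimated composite functions by discretizing the inner function and selecting among the resulting models. Their bounds concern the whole composite function, use a uniform modulus of continuity, and contain a logarithmic factor. Lee et al. [13] found a phase transition in a parametric threshold model with estimated factors. Our fitting criterion adapts the truncated min-max criterion of Audibert and Catoni [14], with code-length penalties as in Barron and Cover [15]. The main new steps are a bound on the code length of a score correction, an inequality that separates discontinuous components with inexact directions, and the matching lower bound.

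Section 2 defines the estimator and states the theorems. Section 3 discusses computation and tuning, Section 4 derives Table 1, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology and Main Results

We observe $n$ independent copies of $(Y,Z,X)$, where $X$ is a centered random element of $L^2[0,1]$. Its covariance operator $\Sigma$ has eigenpairs $(\lambda_j,\phi_j)$, and $\|v\|_\Sigma^2=E\langle X,v\rangle^2$. For $k\le q$ put

$$\theta_k=\phi_k/\sqrt{\lambda_k},\qquad U_k=\langle X,\theta_k\rangle,\qquad g_k=f_k\circ\Phi .$$

The targets are $\beta$ and the centered components

$$G_k(x)=g_k(\langle x,\theta_k\rangle)-Eg_k(U_k).$$

We write $\|\cdot\|_P$ for the $L^2$ norm with respect to a new observation, the sample being held fixed. As in (2), the loss $\|\hat G_k-G_k\|_P$ includes the error in the score. The regression function is denoted by $F_0$.

Fix a constant $C_0\ge1$ and a twice continuously differentiable probability density $\psi$ such that

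$$\int(1+|u|^3)\{\psi(u)+|\psi'(u)|+|\psi''(u)|\}\,du<\infty .$$

The main example is the standard normal density.

**Definition.** Let $r>0$ and $0<s\le1$. A class $\mathcal G$ of Borel functions $\mathbb R\to[-C_0,C_0]$ has *type* $(r,s)$ if the following hold for some $L$.

(i) For every $0<\epsilon\le1$, $\mathcal G$ contains an $\epsilon$-net of itself in $L^2(\psi)$ with at most $\exp(L\epsilon^{-1/r})$ members.

(ii) For all $g\in\mathcal G$ and $|h|\le1$,

$$\int_{\mathbb R}\{g(u+h)-g(u)\}^2du\le L^2|h|^{2s}.\tag{3}$$

A bounded function has *exact order* $s$ if, for some bounded interval $I$, some $c>0$ and all small $|h|$, the integral in (3) restricted to $I$ is at least $c|h|^{2s}$. For example, $1_{[0,\infty)}$ satisfies (3) with $s=1/2$ and has exact order $1/2$.

### 2.1. Corrected Scores and the Smooth-Threshold Estimator

Split the sample into three parts $I_1,I_2,I_3$ of size $N=\lfloor n/3\rfloor$. Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of $\hat\Sigma=N^{-1}\sum_{i\in I_1}X_i\otimes X_i$. Both eigensystems are completed to orthonormal bases. Set $\hat\theta_j=\hat\phi_j/\hat\lambda_j^{1/2}$, with $\hat\theta_j=0$ if $\hat\lambda_j=0$. A candidate regression function has three ingredients, each carrying a weight $\ell$.

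*Directions.* For $\mu=2^{-l}$, $l\ge1$, let $m(\mu)=\#\{j:\hat\lambda_j\ge\mu\}$. The admissible directions for the $k$th component are

$$\vartheta_k=\pm(\hat\theta_k+v),\qquad v=\frac{\mu}{\sqrt N}\sum_{j\le m(\mu)}z_j\hat\theta_j,\qquad z_j\in\mathbb Z,\qquad \|v\|\le\delta_n:=\frac{\log n}{\sqrt n}.\tag{4}$$

The weight of such a direction is $1+l+\sum_{j\le m(\mu)}\{1+2\log(1+|z_j|)\}$.

*Functions.* Let $\mathcal G_1,\mathcal G_2,\dots$ be a finite or countable list of classes, each of some type. For $l\ge1$, let $\mathcal D_{il}\subset\mathcal G_i$ be a smallest $2^{-l}$-net. Each member of $\mathcal D_{il}$ has weight $i+l+\log|\mathcal D_{il}|$.

*Coefficients.* The vector $(b_0,b)$ ranges over $(n^{-1/2}\mathbb Z\cap[-C_0,C_0])^{p+1}$. Its weight is the logarithm of the size of this grid.

A candidate is $F=b_0+Z^Tb+\sum_kh_k(\langle X,\vartheta_k\rangle)$, with each $h_k$ taken from one of the nets, and $\ell(F)$ is the sum of the weights of its ingredients. Different descriptions count as different candidates. Since $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<e$, we have

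$$\sum_Fe^{-\ell(F)}\le1.\tag{5}$$

Hence $\mathcal M=\{F:\ell(F)\le n\}$ is finite. If it is empty, all estimators are set to zero.

Let $\chi(x)=\max\{-1,\min(x,1)\}$ and $\alpha>0$. Define

$$T(F,F')=\sum_{i\in I_2}\chi\Big(\alpha\big[\{Y_i-F(Z_i,X_i)\}^2-\{Y_i-F'(Z_i,X_i)\}^2\big]\Big),$$

and let $\hat F$ minimize over $\mathcal M$ the criterion

$$\Gamma(F)=\ell(F)+\max_{F'\in\mathcal M}\{T(F,F')-\ell(F')\}.\tag{6}$$

Denote its ingredients by $\hat\beta_0,\hat\beta,\hat g_k,\hat\vartheta_k$. The estimator $\hat G_k$ is $\hat g_k(\langle\cdot,\hat\vartheta_k\rangle)$ minus its average over $I_3$.

For selection we use Ueki's weights, as in [5]:

$$\hat\delta_{1j}=\min\big(1,\nu/|\hat\beta_j|^{1+\tau}\big),\qquad \hat\delta_{2k}=\min\big(1,\nu/\|\hat G_k\|_N^{1+\tau}\big).$$

Here $\|\cdot\|_N$ is the empirical $L^2$ norm on $I_3$, and $\nu/0=\infty$. The smooth-threshold estimators are

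$$\tilde\beta_j=(1-\hat\delta_{1j})\hat\beta_j\quad(1\le j\le p),\qquad \tilde G_k=(1-\hat\delta_{2k})\hat G_k\quad(1\le k\le q).\tag{7}$$

### 2.2. Asymptotic Properties

We use the following conditions, where $a\ge1$.

**(C1)** $\operatorname{tr}\Sigma\le C_0$, $\lambda_k-\lambda_{k+1}\ge1/C_0$ for $k\le q$, and $E\langle X,v\rangle^4\le C_0\|v\|_\Sigma^4$ for all $v$. Moreover,

$$\mathcal N(\mu):=\sum_j\frac{\lambda_j}{\lambda_j+\mu}\le C_0\mu^{-1/a},\qquad 0<\mu\le1 .$$

**(C2)** Given $X^\perp=\sum_{j>q}\xi_j\phi_j$, the vector $U=(U_1,\dots,U_q)$ has a density between $C_0^{-1}\psi_q$ and $C_0\psi_q$, where $\psi_q(u)=\prod_k\psi(u_k)$.

**(C3)** $E(\varepsilon\mid Z,X)=0$, $E(\varepsilon^2\mid Z,X)\le C_0$, $E|Z|^4\le C_0$, $E\operatorname{var}(Z\mid X)\succeq C_0^{-1}I_p$, and $\max_{0\le j\le p}|\beta_j|\le C_0$.

**(C4)** The functions $g_1,\dots,g_q$ belong to a class $\mathcal G$ of type $(r,s)$ that appears in the list.

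The bound on $\mathcal N$ is the usual effective dimension condition [16]. It is automatic for $a=1$. For $a>1$ it holds, with a suitable constant, if $\lambda_j=O(j^{-a})$. With normal $\psi$, (C2) says that the conditional density of $(\zeta_1,\dots,\zeta_q)$ is bounded away from zero and infinity. This holds for Gaussian curves, but neither normality nor independence of the scores is required.

Let $\mathcal P$ be the set of distributions satisfying (1) and (C1)–(C4) for given $\mathcal G,a,C_0$, and put

$$\rho_n=n^{-r/(2r+1)}+n^{-as/(2as+1-s)}.\tag{8}$$

Our first result is the rate of convergence.

**Theorem 1.** *There is $\alpha_0=\alpha_0(C_0,p,q)>0$ such that the following hold for each fixed $\alpha\in(0,\alpha_0]$.*

*(i) Uniformly over $\mathcal P$,*

$$\|\hat F-F_0\|_P+|\hat\beta-\beta|+\max_{k\le q}\|\hat G_k-G_k\|_P=O_p(\rho_n).$$

*(ii) Suppose that the list consists of the single class of functions $f\circ\Phi$ with $f$ in a Hölder ball of order $r>1/2$, and that the nets are taken in the supremum norm. Then the bound $O_p(n^{-r/(2r+1)})$ holds with (C1) and (C2) replaced by $E\|X\|^4\le C_0$, the eigengap condition in (C1), and*

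$$\sum_k\operatorname{var}h_k(U_k)\le C_0\operatorname{var}\sum_kh_k(U_k)\quad\text{for all bounded }h_1,\dots,h_q.\tag{9}$$

Part (ii) includes the smoothness range of (2). It shows that the density and moment comparison conditions are needed only for rough components. The eigengap condition, (9), and the condition on $\operatorname{var}(Z\mid X)$ take the place of the identifiability assumption in [5].

Thresholding recovers the relevant variables and keeps the rate.

**Theorem 2.** *Let $\alpha$ be as in Theorem 1, $\nu=1/n$ and $1+\tau=\sqrt{\log n}$. For each fixed $P\in\mathcal P$, with probability tending to one,*

$$\{j:\tilde\beta_j=0\}=\{j:\beta_j=0\},\qquad \{k:\|\tilde G_k\|_P=0\}=\{k:\|G_k\|_P=0\}.$$

*In addition, $|\tilde\beta-\beta|+\max_k\|\tilde G_k-G_k\|_P=O_p(\rho_n)$.*

Neither term of (8) can be improved.

**Theorem 3.** *Let $\psi$ be standard normal, let $\mathcal G$ have type $(r,s)$, and let $C_0$ be sufficiently large in terms of $a,p,q$. For each $k\le q$ there is $c>0$ such that*

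$$\liminf_{n\to\infty}\ \inf_{\check G}\ \sup_{P\in\mathcal P}P\big(\|\check G-G_k\|_P\ge c\,\epsilon_n\big)\ge\tfrac12,$$

*where the infimum is over all estimators, in each of the following cases:*

*(i) $\epsilon_n=n^{-r/(2r+1)}$, if $\mathcal G$ contains $f\circ\Phi$ for all $f$ in a Hölder ball of order $r$ centered at zero;*

*(ii) $\epsilon_n=n^{-as/(2as+1-s)}$, if $s<1$ and $\mathcal G$ contains zero and a function $g^*$ of exact order $s$.*

*Both bounds hold with Gaussian $(X,Z,\varepsilon)$. The second holds even if $\beta$, the eigenvalues, and all the functions $g_1,\dots,g_q$ are known.*

When both hypotheses hold, $\rho_n$ is the minimax rate, and the oracle rate is attainable if and only if

$$r(1-s)\le as.\tag{10}$$

The last theorem gives the limit of methods that do not correct the scores.

**Theorem 4.** *Fix $K\ge k$ and a Gaussian law for $X$ with $\lambda_1>\cdots>\lambda_{K+1}>0$. Let $g_k$ have exact order $s$, and let $\hat\phi_1,\dots,\hat\phi_K$ be computed from all $n$ curves. Then*

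$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}P\Big(\inf_h\big\|h(\langle\cdot,\hat\phi_1\rangle,\dots,\langle\cdot,\hat\phi_K\rangle)-G_k\big\|_P\ge cn^{-s/2}\Big)=1,$$

*where the infimum is over all Borel functions $h$.*

This covers every estimator of the form $\hat f_k(\hat\zeta_k)$, however $\hat f_k$ is obtained.

## 3. Issues in Practical Implementation

### 3.1. Computational Algorithm

*Step 1.* Compute the sample eigenvalues and eigenfunctions from $I_1$.

*Step 2.* Form the directions (4) and the family $\mathcal M$.

*Step 3.* Minimize (6) using $I_2$.

*Step 4.* Center the components on $I_3$ and apply (7).

Step 3 is a finite search, but $\mathcal M$ can be exponentially large. The procedure establishes what is statistically possible, and we do not claim a polynomial-time implementation.

### 3.2. Selection of the Tuning Parameters

The constant $\alpha$ depends only on $C_0,p,q$, and $(\nu,\tau)$ only on $n$. The estimator uses neither $a$ nor the identity of the class in (C4). One estimator therefore attains (8) for all $a\ge1$ and all classes in the list. For example, the list may contain the three families below for all rational $r$, subject to the common bound $C_0$.

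## 4. Application to Three Classes of Components

Let $\psi$ be standard normal. Write $\mathcal H^r$ for a Hölder ball of order $r$ on $[0,1]$ centered at zero. We describe each class through $f$, with $g=f\circ\Phi$.

We use two classical bounds [17, Theorems 2.7.1 and 2.7.5]. The $\epsilon$-entropy of $\mathcal H^r$ in the supremum norm is $O(\epsilon^{-1/r})$. That of uniformly bounded monotone functions in $L^2$ of any probability measure is $O(\epsilon^{-1})$. A net can be moved inside the class by doubling its radius.

**Hölder components.** Put $s=\min(r,1)$. For $f\in\mathcal H^r$ and $|h|\le1$,

$$|g(u+h)-g(u)|\le C|h|^s\sup_{|t-u|\le1}\psi(t)^s .$$

The class therefore has type $(r,s)$, and (10) holds for every $a\ge1$. By Theorems 1 and 3(i), the minimax rate is $n^{-r/(2r+1)}$ for every $r>0$.

For $r<1$, consider the $r$-Hölder function $W(u)=\sum_{j\ge0}2^{-jr}\cos(2^ju)$. Parseval's identity gives, for $|h|\le1$,

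$$\int_0^{2\pi}\{W(u+h)-W(u)\}^2du=4\pi\sum_j2^{-2jr}\sin^2(2^{j-1}h)\ge c|h|^{2r}.$$

Multiply $W$ by a small smooth cutoff that is constant on $[-1,2\pi+1]$. The result belongs to the class and has exact order $r$. Theorem 4 gives the lower bound $n^{-r/2}$, which is slower than the oracle rate when $r<1/2$.

Adjoining such a function of order $s$ to $\mathcal H^r$ also shows that (8) is sharp for every $a\ge1$ and every $(r,s)$ with $s\le r$ and $s<1$.

**Components of bounded variation.** Suppose that the supremum norm and total variation of $f$ are bounded by a constant. This includes bounded monotone components. Since $\int|g(u+h)-g(u)|\,du\le|h|\operatorname{TV}(g)$, the class has type $(1,1/2)$. It contains a Lipschitz ball, so the minimax rate is $n^{-1/3}$ for every $a\ge1$. It also contains a step, for which Theorem 4 gives $n^{-1/4}$.

**Piecewise smooth components.** Fix $J\ge1$ and let $f=\sum_{j=0}^Jw_j1_{[t_j,1]}$, where $w_j\in\mathcal H^r$, $t_0=0$, and $t_1,\dots,t_J$ are unknown. Rounding the $t_j$ to a grid of mesh $\epsilon^2$ adds $O(\log(1/\epsilon))$ to the entropy. Each summand is a product of two bounded functions satisfying (3), so the class has type $(r,\min(r,1/2))$.

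Theorems 1 and 3 give the minimax rate

$$n^{-r_*/(2r_*+1)},\qquad r_*=\min(r,a).$$

For $r<1/2$ the first term of (8) dominates, and only Theorem 3(i) is needed. As an illustration, Brownian motion has $a=2$. A piecewise twice differentiable component is then estimated at the rate $n^{-2/5}$, against at best $n^{-1/4}$ for a step with uncorrected scores.

## 5. Concluding Remarks

Under (C1)–(C4), the oracle rate in the PLFAM extends from twice differentiable components to all Hölder classes and to bounded variation. For the classes of Theorem 3, inequality (10) is the exact boundary. Beyond it, the unknown eigenfunctions determine the minimax rate.

We have not treated a growing number of components or discretely observed curves. We also claim neither a root-$n$ rate nor a limit distribution for $\hat\beta$. Whether (8) can be attained in polynomial time remains open.

## Appendix

## Proofs of the Main Results

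The letters $c,C$ denote positive constants that do not depend on $n$ or on $P\in\mathcal P$. In Lemmas A.1–A.4 and the proof of Theorem 1, all stochastic orders are uniform in $P$.

Condition (C1) gives $E\|X\|^4=\sum_{j,l}E\xi_j^2\xi_l^2\le C$, and hence $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$. Each eigenvalue moves by at most $\|\hat\Sigma-\Sigma\|$. A simple eigenfunction, with suitable sign, moves by at most $2\sqrt2\|\hat\Sigma-\Sigma\|$ divided by its eigengap [18, Lemmas 4.2 and 4.3]. The family (4) does not depend on the signs of the $\hat\phi_j$, so we may assume that

$$\sup_j|\hat\lambda_j-\lambda_j|+\max_{k\le q}\|\hat\theta_k-\theta_k\|=O_p(n^{-1/2}).\tag{A.1}$$

**Lemma A.1.** *Assume (C1). Let $\mu=2^{-l}\le1/(2C_0)$ be deterministic, with $M:=\mu^{-1/a}=o(n)$. With probability tending to one there is, for each $k\le q$, an admissible direction $\vartheta_k^*$ such that*

$$\ell(\vartheta_k^*)=O_p(M),\qquad \|\vartheta_k^*-\theta_k\|_\Sigma^2=O_p(M^{1-2a}/n).$$

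*Proof. Step 1: comparison of $\Sigma$ and $\hat\Sigma$.* We use a truncation form of the small-ball argument of Koltchinskii and Mendelson [19]. Let $V=\{v:\|v\|_\Sigma=1,\ \mu\|v\|^2\le1\}$ and $\chi_0(x)=\min(x^2,2C_0)$. Since $x^2-\chi_0(x)\le x^4/(2C_0)$, we have $E\chi_0(\langle X,v\rangle)\ge1/2$ on $V$.

The function $\chi_0$ is Lipschitz and vanishes at zero, and $\langle v,(\Sigma+\mu)v\rangle\le2$ on $V$. With independent random signs $\sigma_i$, symmetrization and contraction give

$$E\sup_{v\in V}\Big|\frac1N\sum_{i\in I_1}\chi_0(\langle X_i,v\rangle)-E\chi_0(\langle X,v\rangle)\Big|\le CE\Big\|\frac1N\sum_{i\in I_1}\sigma_i(\Sigma+\mu)^{-1/2}X_i\Big\|\le C\sqrt{\frac{\mathcal N(\mu)}N}\to0 .$$

So, with probability tending to one, $\langle v,\hat\Sigma v\rangle\ge1/4$ on $V$. Any $v\notin V$ with $\|v\|_\Sigma=1$ has $\mu\|v\|^2>1$. On this event, therefore,

$$\Sigma+\mu\preceq5(\hat\Sigma+\mu).\tag{A.2}$$

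*Step 2: the sample spectrum.* Put $D=\sum_j\log(1+\hat\lambda_j/\mu)=\operatorname{tr}\log(I+\hat\Sigma/\mu)$. Evaluate the trace in the basis $(\phi_j)$. Jensen's inequality, applied first to the spectral measure and then to the expectation, gives

$$ED\le\sum_jE\log\Big(1+\frac{\langle\phi_j,\hat\Sigma\phi_j\rangle}\mu\Big)\le\sum_j\log\Big(1+\frac{\lambda_j}\mu\Big)=\int_\mu^\infty\frac{\mathcal N(t)}t\,dt\le CM .$$

For $t>1$ we used $\mathcal N(t)\le C_0/t$. Thus $D=O_p(M)$ and $m:=m(\mu)\le D/\log2=O_p(M)$.

*Step 3: coordinates of the error.* Define

$$W=(\hat\Sigma-\Sigma)\theta_k,\qquad t_j=\frac{\sqrt N\langle W,\hat\phi_j\rangle}{(\hat\lambda_j+\mu)^{1/2}},\qquad c_j=\langle\theta_k-\hat\theta_k,\hat\phi_j\rangle .$$

By (A.2), $\sum_jt_j^2\le5N\langle W,(\Sigma+\mu)^{-1}W\rangle$. The expectation of the right side is at most

$$5\sum_j\frac{E(U_k^2\xi_j^2)}{\lambda_j+\mu}\le5C_0\mathcal N(\mu).$$

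Hence $\sum_jt_j^2=O_p(M)$.

For $j\ne k$, the eigenvalue equations give the familiar identity $(\hat\lambda_j-\lambda_k)c_j=\langle W,\hat\phi_j\rangle$; compare [2]. By (A.1), with probability tending to one, $k\le m$ and $|\hat\lambda_j-\lambda_k|\ge1/(2C_0)$ for all $j\ne k$. Then

$$|c_j|\le C|t_j|\{(\hat\lambda_j+\mu)/N\}^{1/2},\qquad j\ne k.\tag{A.3}$$

*Step 4: rounding.* For $j\le m$, let $z_j$ be $c_j(N\hat\lambda_j)^{1/2}/\mu$ rounded toward zero. Define $v$ by (4) and put $\vartheta_k^*=\hat\theta_k+v$. Since $\|v\|\le\|\theta_k-\hat\theta_k\|$, this direction is admissible with probability tending to one.

The rounding error in coordinate $j\le m$ is at most $\mu(N\hat\lambda_j)^{-1/2}$. For $j>m$ we have $\hat\lambda_j<\mu$. By (A.2) and (A.3),

$$\|\vartheta_k^*-\theta_k\|_\Sigma^2\le5\sum_{j\le m}\frac{(\hat\lambda_j+\mu)\mu^2}{N\hat\lambda_j}+5\sum_{j>m}(\hat\lambda_j+\mu)c_j^2\le\frac{C\mu^2}N\Big(m+\sum_jt_j^2\Big).$$

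This is $O_p(M^{1-2a}/n)$. Finally, $|z_k|=O_p(1/\mu)$ by (A.1), and $|z_j|\le C|t_j|(1+\hat\lambda_j/\mu)$ for $j\ne k$. Therefore

$$\ell(\vartheta_k^*)\le C\Big\{\log(1/\mu)+\log(1+|z_k|)+m+\sum_jt_j^2+D\Big\}=O_p(M).\qquad\square$$

For the next two lemmas, let $Q$ be the law under which $U$ has density $\psi_q$ and is independent of $X^\perp$, while $X^\perp$ keeps its distribution. By (C2), second moments and variances of functions of $X$ under $P$ and $Q$ agree up to the factor $C_0$. For any $v_k$ we can write

$$\Delta_k:=\langle X,v_k\rangle=\sum_{j\le q}A_{kj}U_j+w_k,\qquad Ew_k=0,\qquad \sum_jA_{kj}^2+Ew_k^2=\|v_k\|_\Sigma^2,\tag{A.4}$$

where $w_k=\langle X^\perp,v_k\rangle$.

**Lemma A.2.** *Assume (C2). If $g$ is bounded and satisfies (3), and $\eta=\|v_k\|_\Sigma\le1/2$, then $\|g(U_k+\Delta_k)-g(U_k)\|_P\le C\eta^s$.*

*Proof.* We may assume $\eta>0$. Under $Q$, $\Delta_k=A_{kk}U_k+w'$, where $|A_{kk}|\le\eta$, $w'$ is independent of $U_k$, and $E_Qw'^2\le C\eta^2$. The function $(1+u^2)\psi(u)$ is bounded because its derivative is integrable. Conditioning on $w'$ and changing variables, we obtain for $H\ge0$ and $0\le t\le1$

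$$E_QH(U_k+t\Delta_k)\le C\int H,\qquad E_Q\{\Delta_k^2H(U_k+t\Delta_k)\}\le C\eta^2\int H .$$

Let $g_\eta(u)=\eta^{-1}\int_0^\eta g(u+h)\,dh$. By (3), $\int(g-g_\eta)^2\le L^2\eta^{2s}$ and $\int(g_\eta')^2\le L^2\eta^{2s-2}$. The first inequality in the display controls the replacement of $g$ by $g_\eta$ at $t=0$ and $t=1$. The second controls

$$\{g_\eta(U_k+\Delta_k)-g_\eta(U_k)\}^2\le\Delta_k^2\int_0^1g_\eta'(U_k+t\Delta_k)^2dt .$$

Each of the three contributions to the mean square is at most $C\eta^{2s}$. $\square$

The next lemma separates the components. Its remainder is $\delta^2$, whereas Lemma A.2 alone would give $\delta^{2s}$. The gain comes from differentiating the density instead of the components.

**Lemma A.3.** *Assume (C2). Let $h_k,g_k$ be Borel functions bounded by $C_0$, and let $\max_k\|v_k\|_\Sigma\le\delta\le1/(2\sqrt q)$. Put $D_k=h_k(U_k+\Delta_k)-g_k(U_k)$ and $S=\sum_kD_k$. Then*

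$$\sum_k\operatorname{var}_PD_k\le C(\operatorname{var}_PS+\delta^2).$$

*Proof.* It suffices to work under $Q$. For $I\subset\{1,\dots,q\}$, let $\Delta^I$ have coordinates $\Delta_k1\{k\in I\}$. We first show that every Borel function with $|H(u)|\le C(1+|u|)$ satisfies

$$E_QH(U+\Delta^I)=E_QH(U)+\sum_{k\in I}\Lambda_k(H)+O(\delta^2),\tag{A.5}$$

where

$$\Lambda_k(H)=-\int H(u)\,\partial_k\{(Au)_k\psi_q(u)\}\,du=O(\delta).$$

Set the rows of $A$ and the entries of $w$ outside $I$ to zero, and condition on $w$. Note that $\|A\|\le1/2$. The density of $(I_q+tA)U+tw$ is

$$\pi_t(y)=\frac{\psi_q(x_t)}{\det(I_q+tA)},\qquad x_t=(I_q+tA)^{-1}(y-tw).$$

We have $\dot x_t=-(I_q+tA)^{-1}(Ax_t+w)$ and $\ddot x_t=-2(I_q+tA)^{-1}A\dot x_t$. It follows that $\dot\pi_0(y)=-\operatorname{div}\{(Ay+w)\psi_q(y)\}$ and, for $0\le t\le1$,

$$|\ddot\pi_t(y)|\le C(\|A\|+|w|)^2(1+|x_t|)^2\big(\psi_q+|\nabla\psi_q|+|\nabla^2\psi_q|\big)(x_t).$$

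If $|w|\le1$, then $1+|y|\le C(1+|x_t|)$. Taylor's formula and the assumption on $\psi$ give

$$\int(1+|y|)\,|\pi_1-\pi_0-\dot\pi_0|\,dy\le C(\|A\|^2+|w|^2).$$

This also holds for $|w|>1$, since each of the three terms then contributes $O(|w|)$. Averaging over $w$ and using (A.4) proves (A.5).

Subtracting constants does not affect variances, so we may assume $\int h_k\psi=\int g_k\psi=0$. Put $d_k=h_k-g_k$ and $\gamma_k=\int ud_k(u)\psi(u)\,du$. By (A.5), $E_QD_k=O(\delta)$.

For $k\ne l$, expand $D_kD_l$ into four products and apply (A.5) to each. The leading terms vanish by independence, leaving

$$E_QD_kD_l=\Lambda_k\{h_k(u_k)d_l(u_l)\}+\Lambda_l\{d_k(u_k)h_l(u_l)\}+O(\delta^2).$$

Because $\int d_l\psi=0$, the first term equals $-A_{kl}\gamma_l\int h_k\psi'$. The second is symmetric. Thus

$$|E_QD_kD_l|\le C\delta(|\gamma_k|+|\gamma_l|+\delta).\tag{A.6}$$

For $k\ne l$, (A.5) with $H(u)=h_k(u_k)u_l$ and $I=\{k\}$ gives $E_QD_kU_l=O(\delta)$. With $H(u)=h_l(u_l)u_l$ and $I=\{l\}$, together with $E_Q|\Delta_l|=O(\delta)$, it gives $E_QD_lU_l=\gamma_l+O(\delta)$. Hence

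$$|\gamma_l|\le|E_QSU_l|+C\delta\le C(\|S\|_Q+\delta).$$

Substituting in (A.6) and summing, we obtain

$$\sum_kE_QD_k^2\le\|S\|_Q^2+C\delta(\|S\|_Q+\delta)\le C(\operatorname{var}_QS+\delta^2).\qquad\square$$

**Lemma A.4.** *Assume (C3) and $\max_k\|g_k\|_\infty\le C_0$, and write $R(F)=\|F-F_0\|_P^2$. There is $\alpha_0(C_0,p,q)>0$ with the following property for $0<\alpha\le\alpha_0$. Conditionally on the data in $I_1$, for any $F^*\in\mathcal M$ and $x>0$, with probability at least $1-e^{-x}$,*

$$R(\hat F)\le6R(F^*)+\frac{4\{\ell(F^*)+x\}}{N\alpha}.$$

*Proof.* For a candidate $F$, write $F-F_0=Z^T(b-\beta)+H(X)$, where $|H|\le C$. Taking the conditional variance given $X$ shows that $R(F)\ge|b-\beta|^2/C_0$. The triangle inequality then gives

$$|b-\beta|^2+\|H\|_P^2\le CR(F).\tag{A.7}$$

Since $b-\beta$ and $H$ are bounded and $E|Z|^4\le C_0$, it follows that $E(F-F_0)^4\le CR(F)$. The variable

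$$(Y-F)^2-(Y-F')^2=(F-F_0)^2-(F'-F_0)^2-2\varepsilon(F-F')$$

therefore has mean $R(F)-R(F')$ and second moment at most $C_1\{R(F)+R(F')\}$, where $C_1=C_1(C_0,p,q)$.

Set $\alpha_0=1/(2C_1)$. The inequality $e^{\chi(y)}\le1+y+y^2$ holds for all real $y$ and yields

$$Ee^{T(F^*,F')}\le\exp\big[\tfrac12N\alpha\{3R(F^*)-R(F')\}\big].$$

By Markov's inequality and (5), with probability at least $1-e^{-x}$,

$$T(F^*,F')\le\tfrac12N\alpha\{3R(F^*)-R(F')\}+\ell(F')+x\quad\text{for all }F'\in\mathcal M .$$

On this event $\Gamma(F^*)\le\ell(F^*)+\frac32N\alpha R(F^*)+x$. By antisymmetry of $T$,

$$\Gamma(\hat F)\ge\ell(\hat F)-T(F^*,\hat F)-\ell(F^*)\ge\tfrac12N\alpha\{R(\hat F)-3R(F^*)\}-x-\ell(F^*).$$

The claim follows from $\Gamma(\hat F)\le\Gamma(F^*)$. $\square$

**Proof of Theorem 1.** (i) Choose $\mu$ in Lemma A.1 so that $M\asymp n^{(1-s)/(2as+1-s)}$. Then $M=o(n)$ and

$$(M^{1-2a}/n)^s\asymp M/n\asymp n^{-2as/(2as+1-s)}.\tag{A.8}$$

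Choose net elements $h_k^*\in\mathcal G$ within $n^{-r/(2r+1)}$ of $g_k$ in $L^2(\psi)$, with weights $O(n^{1/(2r+1)})$. Round $(\beta_0,\beta)$ to the grid, at weight $O(\log n)$. Together with the directions $\vartheta_k^*$, these define a candidate $F^*$ with $\ell(F^*)=O_p(n\rho_n^2)$. In particular, $F^*\in\mathcal M$ with probability tending to one.

By (C2), Lemma A.2 applied to $h_k^*$, and (A.8),

$$\|h_k^*(\langle X,\vartheta_k^*\rangle)-g_k(U_k)\|_P\le C\|\vartheta_k^*-\theta_k\|_\Sigma^s+Cn^{-r/(2r+1)}=O_p(\rho_n).$$

Lemma A.4 gives $R(\hat F)=O_p(\rho_n^2)$. Put $D_k=\hat g_k(\langle X,\hat\vartheta_k\rangle)-g_k(U_k)$. By (A.7), both $|\hat\beta-\beta|^2$ and $\operatorname{var}_P\sum_kD_k$ are $O_p(\rho_n^2)$.

Absorb the sign in (4) into the argument of $\hat g_k$. By (4) and (A.1), $\|\hat\vartheta_k-\theta_k\|_\Sigma\le C\delta_n$ with probability tending to one. Since $\delta_n=o(\rho_n)$, Lemma A.3 gives $\operatorname{var}_PD_k=O_p(\rho_n^2)$. Centering on the independent sample $I_3$ adds an error $O_p(n^{-1/2})$.

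(ii) Relation (A.1) still holds. Take $\vartheta_k^*=\hat\theta_k$, described by $\mu=1/2$ and $z=0$. Its weight is at most $2+2\operatorname{tr}\hat\Sigma=O_p(1)$.

All functions in the class are uniformly Hölder of order $s=\min(r,1)$. By Jensen's inequality, replacing any admissible direction by the corresponding $\pm\theta_k$ changes a component by $O_p(\delta_n^s)$ in $\|\cdot\|_P$. This is $o_p(n^{-r/(2r+1)})$ because $r>1/2$. The proof of (i) now applies, with this bound in place of Lemma A.2, and with this bound and (9) in place of Lemma A.3. $\square$

**Proof of Theorem 2.** A weight $\hat\delta$ equals one exactly when the corresponding norm is at most $\nu^{1/(1+\tau)}=e^{-\sqrt{\log n}}$. This threshold tends to zero more slowly than $\rho_n$.

The quantity $\|\hat G_k\|_N^2$ is the sample variance on $I_3$ of a bounded function determined by $I_1$ and $I_2$. By Theorem 1, it equals $\|G_k\|_P^2+O_p(\rho_n)$.

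If $\|G_k\|_P=0$, then $\|\hat G_k\|_N=o_p(e^{-\sqrt{\log n}})$, so $\tilde G_k=0$ with probability tending to one. Otherwise, with probability tending to one, $\|\hat G_k\|_N\ge c_P$ for a constant $c_P>0$, and

$$\hat\delta_{2k}\le n^{-1}c_P^{-\sqrt{\log n}}=o(n^{-1/2}).$$

Then $\tilde G_k$ is nonzero and differs from $\hat G_k$ by $o(n^{-1/2})$. The same argument applies to each $\hat\beta_j$. $\square$

For the lower bounds we need one consequence of exact order. Let $g$ have exact order $s$. Let $(V_1,V_2)$ be centered Gaussian with equal variances in $[1/2,2]$, and let $\eta^2=E(V_1-V_2)^2$ be sufficiently small. Then

$$E\{g(V_1)-g(V_2)\}^2\ge c\eta^{2s}.\tag{A.9}$$

Indeed, $V_1-V_2$ and $V_1+V_2$ are independent. Given $V_1-V_2=h$ with $|h|\le\eta$, the density of $V_2$ is bounded below on the interval $I$. The conditional expectation is therefore at least $c|h|^{2s}$, and integration over $h$ gives (A.9).

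**Proof of Theorem 3.** We use two standard facts [20, Chapter 2]. For $m\ge8$ there is a set $\Omega_m\subset\{-1,1\}^m$ with $|\Omega_m|\ge2^{m/8}$ and pairwise Hamming distances at least $m/8$. If $J$ laws each have Kullback–Leibler divergence at most $B$ from a common law, Fano's inequality says that every test among them has maximal error probability at least $1-(B+\log2)/\log J$.

Throughout, $Z$ and $\varepsilon$ are standard normal, and $X,Z,\varepsilon$ are independent. All coefficients, and all components except the $k$th, are zero. The constant $\kappa\in(0,1)$ will be chosen small, and $c,C$ do not depend on it.

(i) This is the classical construction. Fix a Gaussian law of $X$ satisfying (C1), and a smooth nonzero function $B_0$ supported in $(0,1)$ with integral zero. With $m=\lceil n^{1/(2r+1)}\rceil$, take

$$f_\omega(t)=\kappa m^{-r}\sum_{j\le m}\omega_jB_0(mt-j+1),\qquad\omega\in\Omega_m .$$

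For small $\kappa$, these functions lie in the Hölder ball. Since $\zeta_k$ is uniform, the components are centered and separated by $c\kappa m^{-r}$. The divergence of each sample law from that with $f_k=0$ is at most $C\kappa^2nm^{-2r}\le C\kappa^2m$. Fano's inequality proves the claim.

(ii) *Construction.* Let $m=\lceil n^{(1-s)/(2as+1-s)}\rceil$, so that $m\to\infty$ and $m=o(n)$. Let $\Sigma_0$ be diagonal in an orthonormal basis $(e_j)$. For $a>1$ take $\lambda_j=j^{-a}$. For $a=1$ take $\lambda_j=1/j$ if $j\le q$, $\lambda_j=1/(2m)$ if $q<j\le2m$, and $\lambda_j=0$ otherwise. Put

$$v_\omega=m^{-1/2}\sum_{j=1}^m\omega_je_{m+j},\qquad \gamma^2=\frac{\kappa^2m^{1-a}}n,\qquad \eta^2=\gamma^2m^{-a}.$$

As in (A.8), $\eta^s\asymp\kappa^s\sqrt{m/n}$.

Let $O_\omega$ be the rotation in the plane of $e_k$ and $v_\omega$ that sends $e_k$ to $e_k\cos\gamma+v_\omega\sin\gamma$. Under $P_\omega$, let $X$ be Gaussian with covariance $\Sigma_\omega=O_\omega\Sigma_0O_\omega^T$, and let

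$$Y=g^*(\langle X,\theta_\omega\rangle)+\varepsilon,\qquad \theta_\omega=O_\omega e_k/\sqrt{\lambda_k}.$$

Define $P_0$ and $\theta_0$ in the same way with no rotation. For large $n$, all these laws belong to $\mathcal P$. The targets $G^\omega$ share the same centering constant.

*Divergence.* The laws of $X$ differ only in the first $2m$ coordinates, where the eigenvalues lie in $[(2m)^{-a},1]$ and the determinants agree. Restricting the matrices to these coordinates, we find

$$\mathrm{KL}(P_\omega^X,P_0^X)=\operatorname{tr}(O_\omega-I)+\tfrac12\big\|\Sigma_0^{-1/2}(O_\omega-I)\Sigma_0^{1/2}\big\|_F^2\le(2m)^a\gamma^2\le\frac{C\kappa^2m}n.\tag{A.10}$$

Here we used $\operatorname{tr}(O_\omega-I)\le0$ and $\|O_\omega-I\|_F^2\le2\gamma^2$. Also, since $\gamma^2\le m^{-a}$,

$$\|\theta_\omega-\theta_0\|_{\Sigma_\omega}^2=(1-\cos\gamma)^2+\lambda_k^{-1}\|v_\omega\|_{\Sigma_0}^2\sin^2\gamma\le C\eta^2 .$$

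By Lemma A.2 under $P_\omega$, the conditional law of $Y$ contributes at most $C\eta^{2s}$ to the divergence. For the whole sample, the divergence from $P_0$ is thus at most $C\kappa^{2s}m$.

*Separation.* Under $P_0$, the variables $\langle X,\theta_\omega\rangle$ have a common variance tending to one. For distinct $\omega,\omega'\in\Omega_m$ we have $\|\theta_\omega-\theta_{\omega'}\|_{\Sigma_0}\asymp\eta$. By (A.9),

$$\|G^\omega-G^{\omega'}\|_{P_0}\ge d_n:=c\kappa^s\sqrt{m/n}.$$

*Change of norm.* Truncating an estimator to $[-2C_0,2C_0]$ does not increase its loss. For densities $p_0,p_\omega$ of $X$ with respect to a common measure, $\|\sqrt{p_0}-\sqrt{p_\omega}\|_2^2$ is at most the divergence in (A.10). The triangle inequality gives

$$\|\check G-G^\omega\|_{P_0}\le\|\check G-G^\omega\|_{P_\omega}+C\kappa\sqrt{m/n}.$$

Because $s<1$, the last term is below $d_n/4$ for small $\kappa$. So, whenever $\|\check G-G^\omega\|_{P_\omega}<d_n/4$, the minimum distance test in $\|\cdot\|_{P_0}$ selects $\omega$. For small $\kappa$ and large $n$, Fano's inequality shows that this test errs with probability at least $1/2$ for some $\omega$. Finally, $d_n\asymp n^{-as/(2as+1-s)}$. $\square$

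**Proof of Theorem 4.** Choose signs so that $\|\hat\phi_l-\phi_l\|=O_p(n^{-1/2})$ for $l\le K$. Let $v=\sum_{l\le K}b_l\hat\phi_l$ minimize $\|\theta_k-v\|_\Sigma$, and call the minimum $\eta$. Then $\eta=O_p(n^{-1/2})$.

The matrix $(\langle\hat\phi_l,\phi_i\rangle)_{i,l\le K}$ equals $I_K+O_p(n^{-1/2})$, and $|\langle v-\theta_k,\phi_i\rangle|\le\eta/\sqrt{\lambda_i}$. Hence $b_l=\lambda_k^{-1/2}1\{l=k\}+O_p(n^{-1/2})$. With $j=K+1$, it follows that

$$\eta\ge\sqrt{\lambda_j}\,|\langle v,\phi_j\rangle|=\sqrt{\lambda_j/\lambda_k}\,|\langle\hat\phi_k,\phi_j\rangle|+O_p(n^{-1}).$$

On the other hand,

$$(\hat\lambda_k-\lambda_j)\langle\hat\phi_k,\phi_j\rangle=\langle(\hat\Sigma-\Sigma)\hat\phi_k,\phi_j\rangle=\frac1n\sum_{i=1}^n\xi_{ik}\xi_{ij}+O_p(n^{-1}).$$

Multiplied by $\sqrt n$, the right side converges in law to $N(0,\lambda_k\lambda_j)$. Thus $\lim_{c\downarrow0}\liminf_nP(\sqrt n\,\eta\ge c)=1$.

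Given the sample and the $K$ sample scores of a new curve, $U_k$ is normal with mean $\langle X,v\rangle$ and variance $\eta^2$. Let $V_1,V_2$ be two conditionally independent copies of $U_k$. The smallest squared error over $h$ is the expected conditional variance of $g_k(U_k)$, which equals

$$\tfrac12E\{g_k(V_1)-g_k(V_2)\}^2 .$$

Given the sample, $(V_1,V_2)$ is centered Gaussian with unit variances and $E(V_1-V_2)^2=2\eta^2$. By (A.9), the last display is at least $c\eta^{2s}$ with probability tending to one. The theorem follows. $\square$
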